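# Identification and Estimation of Joint Probabilities of Potential Outcomes in Observational Studies from a Covariate with Unknown Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint probabilities of potential outcomes determine both the causal risks and the probabilities of causation. For a binary exposure and outcome, Shingaki and Kuroki (2021) identified them under rank conditions, either from one proxy covariate together with causal risks or from two conditionally independent proxies. This paper treats the remaining case, in which there are no causal risks and no second conditionally independent proxy.

We assume that the covariate is an unknown function of the potential outcome type plus independent noise of arbitrary unknown distribution, and that every type can receive every exposure. Confounding is otherwise unrestricted.

For any finite numbers of exposure and outcome levels, one scalar covariate identifies all joint probabilities whenever the function is one-to-one. There is no rank condition and no exceptional set of parameters. For two exposures and bounded real outcomes, a vector covariate with arbitrarily dependent errors identifies the joint distribution if the function is a smooth embedding whose first component has nonzero partial derivatives. This extends to outcomes bounded on one side under growth conditions, and it fails for Gaussian outcomes. For finite outcomes, we give an estimator that attains the rate $n^{-1/2}$ uniformly under boundedness, separation and overlap conditions, even when some types are rare or absent. The proofs are in the supplemental material.

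## 1 Introduction

### 1.1 Practical Background

A treatment with zero average effect may affect nobody, or it may help many patients and harm equally many. Distinguishing these situations requires the joint distribution of the potential outcomes. So does evaluating the probabilities of necessity (PN), of sufficiency (PS), and of necessity and sufficiency (PNS) [13, 19].

An observational study presents two obstacles at once: each subject reveals only one potential outcome, and the choice of exposure may depend on all of them. Often the only further information is a marker, such as a laboratory value, whose level differs between subjects who respond differently. Its calibration is unknown because the response types are never observed. We ask whether such a marker can remove both obstacles.

### 1.2 Existing Identification Conditions

Tian and Pearl [19] gave sharp bounds on PN, PS and PNS, and identified them from causal risks under monotonicity. Koch and Imai [9] characterize the known support restrictions that yield identification. Wu and Mao [21] and Shahn and Madigan [16] assume an unconfounded exposure and use a variable that is independent of one potential outcome given the other.

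Shingaki and Kuroki [17] proposed using proxies of the potential outcome type. Their first theorem needs covariate-specific causal risks, and their second needs two conditionally independent covariates. Both concern binary variables and require all four types to be present. Later work treats randomized studies [18] and non-compliance [8]. Other proxy methods use a known error mechanism [10, 20], several conditionally independent proxies [4, 10, 11], or a proxy of the untreated outcome alone, which gives the effect on the treated [12].

Unknown additive noise has been studied outside causal inference. The closest model is that of Chen, Hu and Lewbel [1]. There a discrete latent regressor has an observed surrogate with the same support, and identification rests on monotonicity and a rank condition. In our problem the types generally outnumber the observable exposure–outcome pairs. Other results need symmetric noise [6], or several measurements with independent errors [2, 3]. Blind channel identification [22] needs channels of known order without common zeros.

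The cross-multiplication that eliminates the noise below, and its use as an estimation criterion, come from this literature [2, 22]. The new step is to show that the structure of potential outcomes makes the resulting equation uniquely solvable.

### 1.3 Contribution

We strengthen the conditional independence of [17] to additive noise and assume overlap. We then prove the following.

1. **Discrete outcomes (Theorem 1).** With finitely many types, a scalar covariate whose location differs between types identifies the joint distribution of the exposure and all potential outcomes. The set of types present is also identified.
2. **Real outcomes (Theorem 2).** With two exposures, the same conclusion holds for a vector covariate under smoothness and one-sidedness conditions. Neither the outcomes nor the noise need have a density or moments.
3. **Real outcomes and a scalar covariate (Theorem 3).** Suppose that the function is a sum of two bounded one-to-one functions, and that a bounded density ratio condition holds. Then one marginal causal risk distribution suffices. Without it, we give a sufficient criterion that is also necessary, in the sense stated there, in the continuous case.
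4. **Estimation (Theorems 4 and 5).** Over specified compact parameter sets, a minimum distance estimator has a uniform parametric rate for finite outcomes and is consistent for bounded real outcomes.

## 2 Preliminary

Let the exposure $X$ take values in a finite set $\mathcal X$. Let $Y_x$ be the potential outcome under $x$, and assume consistency, $Y=Y_X$. As in [17], we call $U=(Y_x)_{x\in\mathcal X}$ the *potential outcome type*. Its support is denoted by $K$. For discrete outcomes, $K$ is the set of types with positive probability.

We observe $(X,Y,Z)$ with $Z\in\mathbb R^q$. A value $c=(x,y)$ of $(X,Y)$ is called a *cell*. The first coordinate of a vector $s$ is written $s^{(1)}$.

**Condition 1** $Z=g(U)+\epsilon$, *where $\epsilon$ is independent of $(X,U)$.*

**Condition 2** $p(x\mid U)>0$ *almost surely for every $x\in\mathcal X$.*

**Condition 3** *$g$ is one-to-one on $K$.*

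**Condition 4** *There are constants $L>0$ and $M$ with $|g(u)|\le Lg^{(1)}(u)+M$ on $K$.*

The function $g$, the noise distribution $\lambda$, the support $K$ and the selection probabilities $p(x\mid u)$ are all unknown. Condition 1 implies the assumption $X\perp\!\!\!\perp Z\mid U$ of [17]. Condition 4 is automatic when $g$ is bounded. For a scalar covariate it says that $g$ is bounded below.

We call the model *identifiable* under a list of conditions if any two models that satisfy them and give the same distribution of $(X,Y,Z)$ also give the same distribution of $(X,U,Z)$. In that case the causal risks, PN, PS, PNS and the distribution of individual effects are all determined.

## 3 Identification

### 3.1 Case 1: Discrete outcomes

**Theorem 1** *For discrete outcomes and any $q\ge1$, the model is identifiable under Conditions 1–4 and the following condition:*

**Condition 5** *Every bounded set contains only finitely many points of $g(K)$.*

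*In particular, for an outcome with finitely many levels, Conditions 1–3 suffice.*

The proof is in Supplement A.3. With $m$ exposure levels and $k$ outcome levels, one scalar covariate identifies $k^m$ type probabilities from $mk$ cells.

To see the idea, let $\mu_c$ be the distribution of $g(U)$ in cell $c$. We observe the convolutions $\mu_c*\lambda$, and the difficulty is to decide which part of them is noise. Consider the type with the smallest value of $g$. It appears in one cell for each exposure, and *no other type appears in all of these cells*. A different division into signal and noise would, at the first point of disagreement, put a second location into all of these cells in one of the two models. This is impossible.

We add two remarks. First, monotonicity and unconfoundedness may each hold or fail, and the observed distribution determines which. In contrast, Theorem 1 of [17] excludes both monotonicity and randomization.

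Second, the proof covers time-varying exposures with finitely many histories. Replace $(X,Y)$ by the observed history, and let $U$ record the responses to all exposure sequences. The theorem holds if $\epsilon$ is independent of the history and type jointly, and every sequence has positive probability given the type.

### 3.2 Case 2: Real outcomes with a vector covariate

Conditional independence given $(Y_0,Y_1)$ need not survive dichotomizing the outcomes, so real outcomes need a separate argument. Let $\mathcal X=\{0,1\}$ and $K\subset\mathbb R^2$.

**Theorem 2** *The model is identifiable under Conditions 1–4 and the following condition:*

**Condition 6** *$g$ is continuously differentiable on an open set containing $K$. At every point of $K$, the vectors $\partial g/\partial y_0$ and $\partial g/\partial y_1$ are linearly independent and have nonzero first coordinates. The inverse of $g|_K$ is uniformly continuous.*

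The proof is in Supplement A.4. Condition 6 requires $q\ge2$. Unlike in the two-covariate theorem of [17], the components of $Z$ may be arbitrarily dependent given the type. The distribution of $(Y_0,Y_1)$ may be continuous, discrete, mixed or singular.

For bounded outcomes, Condition 4 and the uniform continuity are automatic. Unbounded outcomes such as survival times or earnings are also covered. For example, Conditions 3, 4 and 6 hold for nonnegative outcomes if $g$ is linear of rank two and $g^{(1)}$ has positive coefficients.

### 3.3 Case 3: Real outcomes with a scalar covariate

A continuous scalar function cannot be one-to-one on a square. We therefore replace Condition 3 by an additive structure. Let $\mathcal X=\{0,1\}$ and $q=1$.

**Theorem 3** *Consider the models that satisfy Condition 1 and the following conditions:*

**Condition 7** *$g(u)=g_0(y_0)+g_1(y_1)$, where $g_0$ and $g_1$ are unknown, bounded, Borel and one-to-one.*

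**Condition 8** *The distribution of $(X,Y_0,Y_1)$ has a density with respect to the product of its marginals that is bounded away from zero and infinity, and $0<p(X=1)<1$.*

*Then the following statements hold.*

*(i) If the marginal distribution of $Y_0$ is also available, the model is identifiable.*

*(ii) Without causal risks, a model is uniquely determined within this class by its observed distribution if it satisfies:*

**Condition 9** *There is no $\zeta\in\mathbb C$ with $E[e^{\zeta g(U)}\mid X,Y]=0$ almost surely.*

*(iii) Suppose that each $g_x(Y_x)$ is supported on an interval, with a Lebesgue density bounded away from zero and infinity there. If Condition 9 fails, then for some noise distribution the observed distribution does not determine that of $(X,U)$.*

The proof is in Supplement A.5. Part (i) includes randomized experiments. Condition 9 is the no-common-zeros condition of [22]. It is required only of the true model, and no bound corresponding to the channel order has to be known.

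## 4 Estimation

Let the outcome be finite and $q=1$. Fix $\eta,\delta,L>0$. Let $\Omega$ be the compact set of pairs $\omega=(p,g)$, with $p$ a distribution of $(X,U)$, such that

$$p(x,u)\ge\eta\,p(u),\qquad |g(u)|\le L,\qquad |g(u)-g(\tilde u)|\ge\delta\ \ (u\ne\tilde u),\qquad \sum_up(u)g(u)=0 .$$

Here $u$ ranges over all conceivable types, and $p(u)=0$ is allowed. The last constraint fixes the constant that can be moved between $g$ and $\epsilon$.

Given $n$ independent observations and a cell $c=(x,y)$, put

$$F_c^\omega(t)=\sum_{u:\,u_x=y}p(x,u)e^{itg(u)},\qquad \phi_{n,c}(t)=\frac1n\sum_{j=1}^n1\{(X_j,Y_j)=c\}e^{itZ_j}.$$

Let $F^\omega$ and $\phi_n$ be their sums over the cells. The estimator $(\widehat p,\widehat g)$ is a measurable minimizer over $\Omega$ of

$$J_n(\omega)=\sum_c\big\|\phi_{n,c}F^\omega-\phi_nF^\omega_c\big\|_{L^2[-1,1]}. \tag{1}$$

The noise distribution does not appear in (1), and no bandwidth is needed.

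**Theorem 4** *Suppose that the distribution of each observation is within total variation distance $\xi\ge0$ of that of a model satisfying Condition 1 with $(p,g)\in\Omega$. Choose $t_0\in(0,1]$ such that $|Ee^{it\epsilon}|\ge1/2$ for $|t|\le t_0$. Then*

$$E\sum_{x,u}|\widehat p(x,u)-p(x,u)|\le C\,(n^{-1/2}+\xi),$$

*where $C$ depends only on $\eta,\delta,L,t_0$ and the numbers of exposure and outcome levels.*

The proof is in Supplement B.1. Every noise distribution admits such a $t_0$. The bound does not deteriorate as type probabilities approach zero, so it holds at and near monotonicity. It also shows that a small violation of Condition 1 causes at most a proportional error.

For two exposures and outcomes in $[0,1]$, let $\mathcal G$ be a set of maps that is compact in the uniform norm and whose members satisfy Conditions 3 and 6 on $[0,1]^2$. Let $\Omega$ now consist of the pairs $(p,g)$ with $g\in\mathcal G$ and $p(x\mid U)\ge\eta$. In $F_c^\omega$ and $\phi_{n,c}$, replace the cell indicator by $1\{X=x\}e^{ivY}$. In (1), sum over $x$ and take the $L^2$ norm over the unit ball of $(v,t)\in\mathbb R^{1+q}$. As before, $F^\omega$ is the characteristic function of $g(U)$, and $\phi_n$ is the empirical one of $Z$.

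**Theorem 5** *If Condition 1 holds with $(p,g)\in\Omega$, then $\widehat p$ converges weakly to $p$ almost surely, whatever the noise distribution.*

The proof is in Supplement B.2.

## 5 Examples

Overlap and injectivity clearly cannot be omitted. The following exact examples concern the other assumptions.

**Conditional independence alone does not suffice.** Let $X$ and $Y$ be binary, let $Z$ be finite, and assume only $X\perp\!\!\!\perp Z\mid U$. For each $z$, the four probabilities $p(x,y,z)$ arise from the four probabilities $p(u,z)$ through a matrix that depends only on $p(x\mid u)$ and is generically invertible. Suppose all $p(u,z)$ are positive. Changing the selection probability of one type slightly and solving for $p(u,z)$ gives the same observed distribution with different type probabilities.

**Condition 4 cannot be omitted.** Let $X$ be a fair coin. Let $(Y_0,Y_1)$ be standard bivariate normal with correlation $\kappa$, where $|\kappa|\le1-2/v$ and $v>2$. Put

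$$g(U)=\Big(\frac{Y_0+Y_1}{1+\kappa},\ \frac{Y_0-Y_1}{1-\kappa}\Big),\qquad \epsilon\sim N\Big(0,\ \mathrm{diag}\Big(v-\frac2{1+\kappa},\ v-\frac2{1-\kappa}\Big)\Big).$$

Conditions 1–3 and 6 hold. However, $\mathrm{Var}(Z)=vI$, $\mathrm{Cov}(Z,Y_0)=(1,1)$ and $\mathrm{Cov}(Z,Y_1)=(1,-1)$ for every $\kappa$. The data therefore say nothing about $\kappa$ within this range. This parallels the Gaussian exception of Reiersøl [14].

**The signal must be a function of the type.** It is not enough that $Z$ measures a finer latent variable $S$ which determines the type. Let $D$ be one of the sets $\{0,2,4,6\}$ and $\{0,3,6\}$, and let $\epsilon$ be uniform on the other. Let $S$ be uniform on the disjoint union $(D-6)\cup(D+2)\cup(D+3)$, which contains $D$. With $X$ a fair coin, put

$$Z=S+\epsilon,\qquad Y_0=1\{S\in D+2\},\qquad Y_1=1\{S\in D\}.$$

The observed distribution involves $D$ only through the convolution of the two uniform distributions, so it is the same for both choices. Yet PNS equals $1/12$ for the first and $1/3$ for the second.

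## 6 Discussion

Under the conditions of Theorems 1 and 2, a covariate with unknown additive noise is calibrated by the observational study itself. The reason is that one cell from each exposure level singles out at most one type. This fact replaces the causal risks, second proxies and rank conditions used in earlier work.

The price is Condition 1. It is a cross-world assumption and is stronger than conditional independence given the type, so our theorems do not contain those of [17]. Shahn and Madigan [16] caution that assumptions of this general kind will seldom hold exactly. Theorem 4 limits the effect of small violations, although its constant is not explicit. We have not treated three or more exposures with continuous outcomes, convergence rates in Case 2, or algorithms for the nonconvex criterion (1).

---

# Supplemental Material

## A Proofs for Section 3

We compare two models with the same observed distribution, and mark the second by primes. Write $S=g(U)$ and $\widehat\sigma(t)=\int e^{it\cdot s}\sigma(ds)$.

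### A.1 Eliminating the noise

Call a set *one-sided* if $|s|\le Ls^{(1)}+M$ on it for some $L>0$ and $M$. On such a set $s^{(1)}$ is bounded below. Translates, closures, finite unions and sums of one-sided sets are one-sided.

**Lemma 1** *A finite signed measure $\sigma$ with one-sided support is zero if $\widehat\sigma$ vanishes on a nonempty open set.*

*Proof.* Fix $t$ in that set, and let $e_1$ be the first unit vector. The function $\zeta\mapsto\widehat\sigma(t+\zeta e_1)$ is holomorphic in the upper half-plane, continuous up to the real line, and zero on a real interval. By reflection it vanishes identically. Taking $\zeta=i$ shows that the Fourier transform of $e^{-s^{(1)}}\sigma$ vanishes on an open set. This measure has an exponential moment, so its transform is real analytic and hence zero. ∎

Let $\mu_c$ be the conditional distribution of $S$ in cell $c$. For almost every $c=(x,y)$:

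- $\mu_c*\lambda=\mu'_c*\lambda'$;
- $\mu_c$ is carried by $g(\{u\in K:u_x=y\})$, and likewise for $\mu_c'$.

We use only such cells. Since $\widehat\lambda\,\widehat\lambda'\ne0$ near the origin, any two cells satisfy $\widehat\mu_c\widehat\mu'_d=\widehat\mu'_c\widehat\mu_d$ there. Lemma 1 gives

$$\mu_c*\mu'_d=\mu'_c*\mu_d. \tag{A.1}$$

**Lemma 2** *Suppose that $\mu'_c$ is a translate of $\mu_c$ for one cell. After moving a constant between $g'$ and $\epsilon'$, we have $\lambda=\lambda'$, and $(X,Y,S)$ has the same distribution in both models.*

*Proof.* Arrange that $\mu'_c=\mu_c$. By Lemma 1, $\widehat\mu_c$ is nonzero on a dense set, so $\lambda=\lambda'$. For every other cell $d$, we then have $\widehat\mu_d=\widehat\mu'_d$ near the origin. Lemma 1 gives $\mu_d=\mu_d'$. ∎

### A.2 Heights and cancellation

Given $\theta\in\mathbb R^q$, call $h(s)=\theta\cdot s$ the *height* of $s$. Let $\ell(\sigma)$ be the least height on the support of $\sigma$, with $\ell(0)=\infty$.

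On a one-sided set, $h(s)\ge|s|/(2L)-M/L$ whenever $|\theta-e_1|<1/(2L)$. If the set is closed and nonempty, it therefore has a lowest point. This point is unique for almost every such $\theta$: the minimum is concave in $\theta$, and the minimizer is unique wherever the minimum is differentiable. In that case, points whose heights tend to the minimum converge to the lowest point.

**Lemma 3** *Let $\nu_j,\nu'_j$ be probability measures indexed by a finite nonempty set. Suppose that their supports $A_j,A'_j$ lie in a cone $\Gamma=\{s:|s|\le Lh(s)\}$, and that:*

*(a) $\nu_j*\nu'_k=\nu'_j*\nu_k$ for all $j,k$;*

*(b) $\bigcap_jA_j=\bigcap_jA'_j=\{0\}$;*

*(c) for some $\alpha>0$, we have $\nu'_j=\alpha\nu_j$ near $0$ for all $j$.*

*Then $\nu'_j=\nu_j$ for all $j$.*

*Proof.* We use the Titchmarsh–Lions theorem [5, Theorem 4.3.3]: for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports. For finite signed measures on $\Gamma$ it gives

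$$\ell(\sigma*\tau)=\ell(\sigma)+\ell(\tau). \tag{A.2}$$

Indeed, restrict both measures to the compact set $\Gamma\cap\{h\le T\}$ with $T>\ell(\sigma)+\ell(\tau)$. This does not change their convolution below height $T$.

Put $\sigma_j=\nu'_j-\alpha\nu_j$. By (a),

$$\sigma_j*\nu_k=\sigma_k*\nu_j. \tag{A.3}$$

Suppose that the union $W$ of the supports of the $\sigma_j$ is nonempty. Perturb $\theta$ slightly, enlarging $L$ if necessary, so that $W$ has a unique lowest point $w$. By (c), $w\ne0$.

Since $\ell(\nu_j)=0$, equations (A.2) and (A.3) show that all $\ell(\sigma_j)$ are equal. Hence $w$ lies in the support of every $\sigma_j$.

By (b), there are $j$ and $k$ with $w\notin A_j$ and $w\notin A'_k$. Let $H=\{h<h(w)+\gamma\}$. For small $\gamma>0$, the set $W\cap H$ misses both $A_j$ and $A'_k$. Thus $\sigma_j$ is nonnegative and nonzero on $H$, while $\sigma_k$ is nonpositive on $H$. All heights in $\Gamma$ are nonnegative and $0\in A_k$, so

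$$(\sigma_j*\nu_k)(H)>0\ge(\sigma_k*\nu_j)(H).$$

This contradicts (A.3). Hence every $\sigma_j$ is zero, and comparing total masses gives $\alpha=1$. ∎

**Normalization for Theorems 1 and 2.** The sets $G=g(K)$ and $G'=g'(K')$ are one-sided. They are closed, by Condition 5 or by the uniform continuity in Condition 6. Choose $\theta$ near $e_1$ so that each has a unique lowest point. Move constants into the noises so that both lowest points are $0$.

Least heights add under convolution of positive measures. By (A.1), the difference $\ell(\mu_c)-\ell(\mu'_c)$ therefore does not depend on $c$. By Condition 2, each of the two terms has infimum zero over the cells of any given exposure level. Consequently

$$\ell(\mu_c)=\ell(\mu'_c)\quad\text{for every cell }c. \tag{A.4}$$

### A.3 Proof of Theorem 1

By Condition 2, a type $u\in K$ occurs in exactly the cells of the finite set $\mathcal O(u)=\{(x,u_x):x\in\mathcal X\}$. We use only the following property of this known map: $\mathcal O(u)\subset\mathcal O(\tilde u)$ implies $u=\tilde u$. It also holds for time-varying exposures, where $\mathcal O(u)$ contains one history for each exposure sequence.

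Let $I$ be the set of cells with $\ell(\mu_c)=0$. By (A.4),

$$I=\mathcal O(g^{-1}(0))=\mathcal O(g'^{-1}(0)).$$

We apply Lemma 3 to $\mu_c,\mu'_c$ for $c\in I$. Hypothesis (a) is (A.1).

A point in the support of every $\mu_c$, $c\in I$, is $g(u)$ for a single type $u$, by Condition 3. This type satisfies $\mathcal O(u)\supset I$, so the point is $0$. The same holds in the second model, which proves (b).

The origin is isolated in $G$ and $G'$, so all other heights are bounded away from zero. Together with one-sidedness, this places both sets in a cone $\Gamma$. Evaluating (A.1) at the origin gives

$$\mu_c\{0\}\,\mu'_d\{0\}=\mu'_c\{0\}\,\mu_d\{0\}\qquad(c,d\in I),$$

which proves (c).

By Lemmas 3 and 2, the two models have the same noise distribution and the same distribution of $(X,Y,S)$. Finally, the cells in which a value $s$ occurs form the set $\mathcal O(g^{-1}(s))$, and this set determines the type. Hence $g^{-1}=g'^{-1}$, and $(X,U,Z)$ has the same distribution in both models. ∎

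### A.4 Proof of Theorem 2

**Step 1: chords.** As $\theta$ varies near $e_1$, the types at which the height is least remain in a compact set. By Condition 6, we may therefore choose $\theta$ in the normalization so that both partial derivatives of $g$ have nonzero height at $u^*=g^{-1}(0)$, and likewise for $g'$.

Define the *slope* of a vector $v$ of nonzero height as $v/h(v)$. The two partial derivatives at $u^*$ have different slopes, because they are linearly independent. Choose an open box $N$ around $u^*$ on which their heights do not vanish and their slopes stay in two disjoint balls.

If $u,\tilde u\in N$ differ in exactly one coordinate, call $g(u)-g(\tilde u)$ a *chord* for that coordinate. Its height is nonzero. Its slope is a weighted average of the slopes of the corresponding partial derivative along the segment from $u$ to $\tilde u$. Thus no vector is a chord for both coordinates. Choose $N'$ in the same way for the second model.

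**Step 2: choosing two cells.** Take cells $c=(0,y)$ and $d=(1,w)$ with $\ell(\mu_c),\ell(\mu_d)<\gamma$, where $\gamma$ is small. By (A.4), the same bounds hold for $\mu'_c$ and $\mu'_d$.

For small $\gamma$, all lowest points of the four supports come from types in $N$ or $N'$. Each support has only one lowest point, since chords have nonzero height. Denote those of $\mu_c,\mu'_c,\mu_d,\mu'_d$ by $a,a',b,b'$. Comparing lowest points in (A.1) gives $a+b'=a'+b$.

Translate each measure so that its lowest point is the origin. Call the results $\mu,\mu',\nu,\nu'$, with supports $A,A',B,B'$. These supports lie in a cone $\Gamma$, by bounded chord slopes at small heights and by one-sidedness elsewhere. Their sums are therefore closed, and

$$\mu*\nu'=\mu'*\nu,\qquad A+B'=A'+B. \tag{A.5}$$

We claim that $A\cap B=\{0\}$ if $\gamma$ is small enough. Let $v\in A\cap B$. Then $a+v=g(u)$ with $u_0=y$, and $b+v=g(\tilde u)$ with $\tilde u_1=w$. As $\gamma\to0$, we have $a,b\to0$, and hence $(y,w)\to u^*$. Also $|g(u)-g(\tilde u)|=|a-b|\to0$, so uniform continuity of $g^{-1}$ gives $|u-\tilde u|\to0$ uniformly in $v$.

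For small $\gamma$ it follows that $u,\tilde u\in N$. A nonzero $v$ would then be a chord for both coordinates, which proves the claim. Likewise $A'\cap B'=\{0\}$. We now fix such cells $c$ and $d$.

**Step 3: the supports agree near the origin.** As two distinct points of $A$ tend to $0$, the slope of their difference tends to a vector $t_A$. This is the slope of $\partial g/\partial y_1$ at $g^{-1}(a)$. Define $t_B,t_{A'},t_{B'}$ similarly. By Step 1, $t_A\ne t_B$ and $t_{A'}\ne t_{B'}$.

Put $E_A=\{t_A\}$ if $0$ is a limit point of $A$, and $E_A=\emptyset$ otherwise. Define $E_B,E_{A'},E_{B'}$ in the same way.

The slope of a nonzero sum of points of $\Gamma$ is a convex combination of the slopes of its nonzero summands. Hence the limiting slopes of $A+B'$ at $0$ include $E_A\cup E_{B'}$ and lie in its convex hull. The analogous statement holds for $A'+B$. A set of at most two points is determined by its convex hull, so (A.5) gives

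$$E_A\cup E_{B'}=E_{A'}\cup E_B .$$

Since $E_A\cap E_B=E_{A'}\cap E_{B'}=\emptyset$, we obtain $E_A=E_{A'}$ and $E_B=E_{B'}$.

Let $s\in A$. By (A.5), write $s=s'+v$ with $s'\in A'$ and $v\in B$. Again by (A.5), write $s'=\tilde s+v'$ with $\tilde s\in A$ and $v'\in B'$. All these points have height at most $h(s)$, and

$$s-\tilde s=v+v'.$$

Suppose that $v+v'\ne0$ along a sequence $s\to0$. Then $E_B=E_{B'}=\{t_B\}$. The slope of the right side tends to $t_B$, while that of the left side tends to $t_A$. This is a contradiction.

For all sufficiently small $s$ we therefore have $v+v'=0$. Since $v,v'\in\Gamma$, this forces $v=0$, and so $s\in A'$. Exchanging the two models, and then the two exposures, shows that $A=A'$ and $B=B'$ near $0$.

**Step 4: the measures are proportional near the origin.** Addition is one-to-one on the part of $A\times B$ near the origin, because no vector is a chord for both coordinates. By Step 3 and (A.5), for small $\beta>0$,

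$$\mu\otimes\nu'=\mu'\otimes\nu\quad\text{on }\{(s,v):h(s)+h(v)\le2\beta\}.$$

Restrict this identity to $\{h\le\beta\}\times\{h\le\beta\}$ and take marginals. This gives $\mu'=\alpha\mu$ and $\nu'=\alpha\nu$ on $\{h\le\beta\}$, with a common $\alpha>0$.

**Step 5: conclusion.** Lemma 3 now gives $\mu=\mu'$. By Lemma 2, the two models have the same noise distribution and the same distribution of $(X,Y,S)$.

Write $Y_x=f_x(S)$, where $f_x$ is a coordinate of $g^{-1}$, and define $f'_x$ likewise. Given $X=x$, we have $f_x(S)=Y=f'_x(S)$ almost surely. By Condition 2, the distribution of $S$ given $X=x$ has the same null sets as the distribution of $S$. Hence $f_x(S)=f'_x(S)$ almost surely for both $x$, and the distributions of $(X,U,Z)$ agree. ∎

### A.5 Proof of Theorem 3

Normalize both models so that each $g_x(Y_x)$ has essential infimum zero, and take $h(s)=s$.

By Condition 8, three distributions lie within constant factors of one another: the marginal distribution of $Y_x$, the observed distribution of $Y$ given $X=x$, and the distribution of $Y_x$ in almost every cell of the other exposure. Discarding a null set of cells, we obtain $\ell(\mu_{(x,y)})=g_x(y)$. By (A.1), $g_x-g'_x$ is almost everywhere constant. The normalization gives $g_x=g'_x$ almost everywhere.

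The unobserved outcome equals $g_{1-X}^{-1}(S-g_X(Y))$. For (i) and (ii), it therefore suffices to show that $\lambda=\lambda'$ and that $\mu_c=\mu'_c$ for every cell.

**(i)** The marginal distribution of $Y_0$ and the observed data determine the distribution $\rho$ of $g_0(Y_0)$ given $X=1$. The distribution of $Z-g_1(Y)$ given $X=1$ equals both $\rho*\lambda$ and $\rho*\lambda'$. As in Lemma 2, this gives $\lambda=\lambda'$, and then $\mu_c=\mu'_c$.

**(ii)** Let $M_c(z)=\int e^{zs}\mu_c(ds)$, which is entire. By (A.1), the meromorphic function $k=M'_c/M_c$ does not depend on $c$; here the prime again marks the second model. Condition 9 shows that $k$ has no poles.

The measures $\mu_c$ and $\mu'_c$ lie within constant factors of each other, so $k$ is bounded on the real line. Let $[a,b]$ be the convex hull of their common support. Multiplying numerator and denominator by $e^{-za}$ or $e^{-zb}$ expresses $k$ as a quotient of bounded holomorphic functions in the left or the right half-plane, respectively.

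Krein's theorem [15, Chapter 6] states that an entire function with this property has exponential type, equal to the larger of its exponential growth rates along the two real half-lines. Thus $k$ has type zero. An entire function of exponential type zero that is bounded on a line is constant, by the Phragmén–Lindelöf principle [7]. Hence $k=k(0)=1$, and Lemma 2 applies.

**(iii)** Suppose that $M_c(\zeta)=0$ for almost every cell. Then $\zeta$ is not real. Let $f_c$ be the density of $\mu_c$. It is bounded away from zero and infinity on its interval of support, uniformly in $c$. Put

$$r_c(s)=\operatorname{Im}\int_{-\infty}^se^{\zeta(v-s)}f_c(v)\,dv .$$

These functions are uniformly bounded, and $r_c$ vanishes outside the support of $f_c$. Integration by parts gives

$$\int e^{zs}r_c(s)\,ds=M_c(z)k(z),\qquad k(z)=\frac1{2i}\Big(\frac1{\zeta-z}-\frac1{\bar\zeta-z}\Big).$$

For small $\gamma>0$, the function $\tilde f_c=(f_c+\gamma r_c)/(1+\gamma k(0))$ is a probability density within constant factors of $f_c$. It differs from $f_c$ because $k$ is not constant. Since $k$ does not depend on $c$, we have $f_c*\tilde f_d=\tilde f_c*f_d$.

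Define a second model with the same $g_0$, $g_1$ and distribution of $(X,Y)$, in which $S$ has density $\tilde f_c$ in cell $c$. It satisfies Conditions 7 and 8. Fix a cell $d$. Give the first model the noise density $\tilde f_d$, and give the second the noise density $f_d$. The observed distributions agree, while those of $(X,U)$ differ. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

For $\omega,\omega'\in\Omega$, define

$$D(\omega,\omega')=\sum_c\|F_c^\omega F^{\omega'}-F^\omega F_c^{\omega'}\|_{L^2[-t_0,t_0]},$$

$$\Delta(\omega,\omega')=\sum_{x,u}\Big(|p(x,u)-p'(x,u)|+\min\{p(x,u),p'(x,u)\}\,|g(u)-g'(u)|\Big).$$

**Lemma 4** *There is a constant $C$, depending only on $\Omega$ and $t_0$, such that $\Delta\le CD$ on $\Omega\times\Omega$.*

*Proof.* Otherwise there are pairs $(\omega_j,\omega'_j)$ with $\Delta_j>0$ and $D_j/\Delta_j\to0$. We pass to subsequences freely. Let the pairs converge to $(\omega,\omega')$. Let $\pi_c$ be the measure with Fourier transform $F^\omega_c$, and put $\pi=\sum_c\pi_c$.

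**Step 1: the limits agree.** Since $D(\omega,\omega')=0$, we have $\pi_c*\pi'=\pi'_c*\pi$. Thus $\omega$ with noise $\pi'$ and $\omega'$ with noise $\pi$ have the same observed distribution. Theorem 1 and the centering constraint give $p=p'$, and $g(u)=g'(u)$ whenever $p(u)>0$.

**Step 2: linearization.** Call a type *matched* if $g(u)=g'(u)$. The entire functions

$$\Delta_j^{-1}\big(p'_j(x,u)e^{itg'_j(u)}-p_j(x,u)e^{itg_j(u)}\big)$$

converge locally uniformly along a subsequence. By the definition of $\Delta$, the limit is

$$(a_{xu}+itb_{xu})e^{itg(u)}\quad\text{if $u$ is matched},\qquad w'_{xu}e^{itg'(u)}-w_{xu}e^{itg(u)}\quad\text{otherwise}.$$

All coefficients are real, $w_{xu},w'_{xu}\ge0$, and the coefficients are not all zero.

Write the sum of these limits over the types of cell $c$ as $\widehat\sigma_c+it\widehat\tau_c$, where $\tau_c$ collects the coefficients $b_{xu}$. Let $\sigma=\sum_c\sigma_c$ and $\tau=\sum_c\tau_c$. From $D_j/\Delta_j\to0$ we obtain

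$$\widehat\pi_c(\widehat\sigma+it\widehat\tau)=\widehat\pi(\widehat\sigma_c+it\widehat\tau_c)\quad\text{on }[-t_0,t_0].$$

The functions $e^{its}$ and $te^{its}$, $s\in\mathbb R$, are linearly independent on this interval. Hence

$$\pi_c*\sigma=\pi*\sigma_c,\qquad\pi_c*\tau=\pi*\tau_c. \tag{B.1}$$

The constraints on total mass and on the mean give

$$\sigma(\mathbb R)=0,\qquad\int s\,d\sigma+\tau(\mathbb R)=0. \tag{B.2}$$

**Step 3: both families vanish.** Let $s^*=g(u^*)$ be the lowest atom of $\pi$. Put $\kappa_c=\sigma_c-\alpha\pi_c$, choosing $\alpha$ so that $\kappa=\sum_c\kappa_c$ has no mass at $s^*$. This changes only the coefficients of matched types, and $\pi_c*\kappa=\pi*\kappa_c$ still holds.

Suppose that $\kappa\ne0$, and let $s\ne s^*$ be its lowest atom. For each cell $c=(x,u_x^*)$, the lowest atom of $\pi_c$ is $s^*$. Comparing lowest atoms shows that $\kappa_c\{s\}$ is nonzero and has the sign of $\kappa\{s\}$. Since $g$ and $g'$ are one-to-one on all types, there are three possibilities.

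- If $s$ is the location of a matched type, only that type contributes at $s$.
- If not, and the sign is positive, the unique type with $g'(u)=s$ must contribute.
- If not, and the sign is negative, the unique type with $g(u)=s$ must contribute.

In each case a type other than $u^*$ belongs to all the cells $(x,u^*_x)$, which is impossible.

Thus $\kappa=0$, so $\pi*\kappa_c=0$ and $\sigma_c=\alpha\pi_c$ for all $c$. The same argument, in which only the first possibility arises, gives $\tau_c=\beta\pi_c$. By (B.2), $\alpha=\beta=0$.

**Step 4: contradiction.** Since $\sigma_c=\tau_c=0$, all $a_{xu}$ and $b_{xu}$ vanish. Suppose that $w_{xu}>0$ for an unmatched $u$ and some $x$. The constraint $p_j(x,u)\ge\eta p_j(u)$ makes this true for every $x$. In each cell $(x,u_x)$, this negative mass must be cancelled by the unique type $\tilde u$ with $g'(\tilde u)=g(u)$. Hence $\tilde u=u$, contrary to $u$ being unmatched.

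By symmetry all $w'_{xu}$ vanish as well. This contradicts Step 2. ∎

Now let $\omega$ be the parameter in Theorem 4, and put

$$e_n=\sum_c\|\phi_{n,c}-\widehat\lambda F^\omega_c\|_{L^2[-1,1]}.$$

At every $t$, the quantity $\phi_{n,c}(t)$ has variance at most $1/n$ and bias at most $2\xi$. Therefore $Ee_n\le C(n^{-1/2}+\xi)$.

Since $\sum_c\sup_t|F_c^{\omega'}(t)|\le1$, every $\omega'\in\Omega$ satisfies

$$\Big|J_n(\omega')-\sum_c\big\|\widehat\lambda\,(F_c^\omega F^{\omega'}-F^\omega F_c^{\omega'})\big\|_{L^2[-1,1]}\Big|\le2e_n. \tag{B.3}$$

It follows that $J_n(\widehat\omega)\le J_n(\omega)\le2e_n$. Applying (B.3) again gives $\tfrac12D(\omega,\widehat\omega)\le4e_n$. Lemma 4 completes the proof. ∎

### B.2 Proof of Theorem 5

The set $\Omega$ is compact under weak convergence of $p$ and uniform convergence of $g$. Empirical characteristic functions converge almost surely in $L^2$ on the unit ball. As in (B.3), the criterion therefore converges almost surely and uniformly on $\Omega$ to a continuous function $J$, which vanishes at the true parameter.

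Suppose that $J(\omega')=0$. Dividing by $\widehat\lambda$ near the origin gives

$$F_x^\omega(v,t)F^{\omega'}(t)=F^\omega(t)F_x^{\omega'}(v,t)$$

there. Both sides are entire, so the identity holds everywhere. Give each of the two parameters, as its noise distribution, the distribution of $g(U)$ under the other. The resulting models have the same observed distribution, and Theorem 2 gives $p'=p$.

Every limit point of the minimizers is a zero of $J$. Hence $\widehat p$ converges weakly to $p$ almost surely. ∎
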